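\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\artanh}{artanh}

\title{The Optimal Convergence Rate for Distributed Solution\\ of Linear Systems under Limited Communication}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Communication is often the main cost of solving a linear system whose equations are held by different machines. Accelerated projection-based consensus (APC) solves such a system in $n$ unknowns at the rate $\rho=(\sqrt\kappa-1)/(\sqrt\kappa+1)$, where $\kappa$ is the condition number of the average of the local projections. APC exchanges exact real vectors, and $\rho$ is the best rate over its two parameters. In this paper, we optimize the rate over all protocols, with unrestricted local computation and messages of finitely many bits. For a fixed number of machines in high dimension, the best rate with $R$ bits per coordinate per round is $\rho+(1-\rho)2^{-\Theta(R)}$ for all $R$ above an absolute constant, uniformly in $\kappa$. A quantized projection method attains it with the per-iteration complexity of APC, and no protocol with subquadratic communication improves on $\rho$. Even when the number of rounds is unlimited, accuracy $\epsilon\le 1/(4\kappa)$ costs $\Theta(n\sqrt\kappa\log(1/\epsilon))$ bits. Finally, the lower bounds carry over to smooth, strongly convex optimization, where they answer questions of Arjevani and Shamir and of Alistarh and Korhonen.
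\end{abstract}

\section{Introduction}

Large systems of linear equations are frequently stored across several machines, none of which can afford to collect the whole matrix. The time to solve such a system then depends on how many rounds of messages are exchanged, and on how many bits these messages contain.

Azizan-Ruhi, Lahouti, Avestimehr and Hassibi \cite{apc} studied this problem for a master and $m$ machines, and introduced \emph{Accelerated Projection-Based Consensus} (APC). Their main theorem shows that the best tuning of APC converges at the rate $\rho=(\sqrt\kappa-1)/(\sqrt\kappa+1)$. The theorem assumes exact real messages, and it optimizes only within one family of iterations. This leaves three questions: (a) Can some other algorithm, perhaps a nonlinear one, converge faster than $\rho$? (b) How close to $\rho$ can one get with a given number of bits per round? (c) How many bits are needed in total if rounds are free?

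Lower bounds of order $\sqrt\kappa\log(1/\epsilon)$ are known for algorithms that obey a span condition \cite{nesterov,as,hhy}, and for algorithms that see the matrix only through matrix-vector products \cite{dem,shamir}. A machine that owns its equations is subject to neither restriction. For unrestricted algorithms, Arjevani and Shamir \cite{as} treated a single round and posed the case of several rounds as an open problem. The unrestricted bit lower bounds of Tsitsiklis and Luo \cite{tl} and of Alistarh and Korhonen \cite{ak} do not grow with the condition number, and the latter authors left this dependence open.

Our main contribution is an answer to all three questions, for a fixed number of machines in high dimension. We give a quantized projection method whose rate approaches $\rho$ exponentially fast in the number of bits per coordinate. We then prove that this behavior, and the total number of bits that the method sends, are optimal among all protocols up to constants (Section~\ref{sec:main}). In particular, the answer to (a) is no unless the communication is nearly quadratic in the dimension. We compare these results with the closest earlier ones (Section~\ref{sec:other}), and deduce lower bounds for distributed convex optimization (Section~\ref{sec:convex}).

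\section{The Setup}

The system is $Ax=b$, with $A\in\R^{n\times n}$ invertible and solution $x^*$. There are $m\ge2$ machines, and machine $i$ holds a block $[A_i,b_i]$ of $p=n/m\ge2$ equations. As in \cite{apc}, let
\[
A_i^+=A_i^T(A_iA_i^T)^{-1},\qquad X=\frac1m\sum_{i=1}^m A_i^+A_i .
\]
Two numbers $0<\mu_{\min}<\mu_{\max}$ are known to everyone. A system is \emph{admissible} if the eigenvalues of $X$ lie in $[\mu_{\min},\mu_{\max}]$ and $\|x^*\|\le1$; the second condition only fixes the scale. We write
\[
\kappa=\frac{\mu_{\max}}{\mu_{\min}},\qquad \rho=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}.
\]

A \emph{protocol} runs in rounds. In each round the master sends a message to every machine, and the machines then reply. A reply is a word of a binary prefix-free code determined by the earlier messages. The code may consist of the empty word alone, so a machine need not speak in every round. At the end, the master outputs an estimate $\hat x$. All parties may use private and shared randomness and arbitrary measurable computations.

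The \emph{cost} of a protocol is the expected total length of the replies, maximized over admissible systems. Thus the lower bounds charge nothing for the master's messages. The upper bounds hold with these messages counted too.

Throughout, $\|\cdot\|$ is the Euclidean or spectral norm, $\|\cdot\|_F$ is the Frobenius norm, and $C,c$ are positive absolute constants that may change from line to line.

\section{Quantized Projection-Based Consensus}\label{sec:main}

\subsection{The Algorithm}

Given the common estimate $\bar x(t)$, machine $i$ computes the step
\[
g_i(t)=A_i^+(b_i-A_i\bar x(t))
\]
that projects $\bar x(t)$ onto its own solution set. It accumulates these steps in a momentum vector $u_i$. The master keeps a copy $\hat u_i$ of this vector, and the machine sends only a rounded correction to the copy. The master then averages the copies and broadcasts the rounded average.

Fix $\delta\in(0,1/4]$, and define $r\in(0,1)$, $\alpha$ and $h_t$ by
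\begin{equation}\label{eq:par}
\Big(\frac{1+r}{1-r}\Big)^2=\kappa\,\frac{1+2\delta}{1-2\delta},\qquad
\alpha=\frac{(1-r)^2}{(1-2\delta)\mu_{\min}}=\frac{(1+r)^2}{(1+2\delta)\mu_{\max}},\qquad
h_t=\frac{r^t}{\sqrt n}.
\end{equation}
Let $[v]_h$ be obtained by rounding each coordinate of $v$, independently and without bias, to one of the two neighboring multiples of $h$. A rounded vector is sent as a list of integers, using an Elias code with $O(\log(2+k^2))$ bits for the integer $k$. This gives Algorithm~\ref{alg}.

\begin{algorithm}[ht]
\caption{Quantized projection-based consensus}\label{alg}
\begin{algorithmic}
\STATE {\bfseries Initialization:} $\bar x(0)=u_i(0)=\hat u_i(0)=g_i(-1)=0$
\FOR{$t=1$ {\bfseries to} $T$}
\FOR{each machine $i$ in parallel}
\STATE $u_i(t)\gets r^2u_i(t-1)+\alpha\big(g_i(t-1)-\delta r\,g_i(t-2)\big)$
\STATE send $q_i(t)\gets[\,u_i(t)-r^2\hat u_i(t-1)\,]_{\sqrt m\,h_t}$
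\STATE at the machine and the master: $\hat u_i(t)\gets r^2\hat u_i(t-1)+q_i(t)$
\ENDFOR
\STATE at the master: broadcast $s(t)\gets\big[\frac1m\sum_i\hat u_i(t)\big]_{h_t}$
\STATE everywhere: $\bar x(t)\gets\bar x(t-1)+s(t)$
\ENDFOR
\end{algorithmic}
\end{algorithm}

With $\delta=0$ and no rounding, this is Polyak's heavy-ball method \cite{polyak} with the preconditioning of \cite[Section 6]{apc}, which has the same rate as APC. The term in $\delta$ is a weak form of the gradient correction in Nesterov's method \cite{nesterov}. It damps the rounding noise in the large eigenvalues of $X$, and this makes the required precision independent of $\kappa$. Feeding rounding errors back is a standard device \cite{seide}, as is unbiased rounding followed by Elias coding \cite{qsgd}.

\subsection{Convergence Analysis}

The first part of the following theorem describes Algorithm~\ref{alg}. The other two parts apply to every protocol.

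\begin{theorem}\label{thm}
Let $m\ge2$ and $\kappa>1$.
\begin{enumerate}
\item[(a)] On every admissible system, Algorithm~\ref{alg} satisfies
\[
\E\|\bar x(t)-x^*\|^2\le 18\,\kappa\,\delta^{-3}r^{2t},\qquad r\le\rho+3\delta(1-\rho).
\]
The expected number of bits sent in any one round, over all links and in both directions, is at most $Cmn\ln(1/\delta)$.
\end{enumerate}
Conversely, for a suitable interval $[\mu_{\min},\mu_{\max}]$ of ratio $\kappa$ and every $p$, there is a distribution on admissible systems with $\|x^*\|\ge\kappa^{-1/2}$ on which the following holds. Take any protocol of cost at most $S$, and put $L=1+S/p$.
\begin{enumerate}
\item[(b)] If the protocol has $T\ge1$ rounds and $p/\ln^2p\ge Cm^2\kappa^3\rho^{-4}T^4L$, then with probability at least $0.9$,
\[
\|\hat x-x^*\|\ge\frac\rho2\Big(\rho+(1-\rho)\,e^{-C(1+S/(pT))}\Big)^{T}\|x^*\| .
\]
\item[(c)] If $\kappa\ge C$ and $p/\ln^2p\ge Cm^2\kappa^4L^3$, then for any number of rounds, with probability at least $0.9$,
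\[
\|\hat x-x^*\|\ge\frac12\exp\Big(-\frac{CS}{p\sqrt\kappa}\Big)\|x^*\| .
\]
\end{enumerate}
\end{theorem}

All proofs are in the supplementary material. For fixed $m$, $\kappa$ and $T$, part (b) allows a cost of order $n^2/\ln^2n$, and still forces a relative error of at least $\rho^{T+1}/2$. Some such limit on the cost is necessary, since the machines could send all their coefficients in one round. In the other direction, $\delta=1/T$ in part (a) gives an error of $O_\kappa(T^{3/2}\rho^T)$ with $O(\ln T)$ bits per coordinate per round. So $\rho$ is exactly the optimal rate among all protocols within this limit.

The hard systems are easy to describe. Split $x$ into blocks $x^{(1)},\dots,x^{(m)}\in\R^p$, with indices modulo $m$. Machine $i$ holds the equations
\begin{equation}\label{eq:hard}
x^{(i)}-\rho\,O_i\,x^{(i-1)}=b_i ,
\end{equation}
where $O_1,\dots,O_m$ are independent Haar-distributed orthogonal matrices. The proof replaces each $O_i$ by its conditional mean given the messages so far, and follows the solution of the resulting system. One round can shrink the error of this solution by a factor of about $\rho$ at best. An exchange of $O(p)$ bits, over however many rounds, can on average shrink it only by a factor of $1-O(1/\sqrt\kappa)$.

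\subsection{Computational and Communication Complexity}

Once $A_i^+$ is available, an iteration of Algorithm~\ref{alg} takes $2pn+O(n)$ multiplications at each machine, as in APC. Local arithmetic is taken to be exact.

To state the optimal rate at a given bandwidth, fix $m$ and $\kappa$. Among $T$-round protocols of cost at most $RmnT$, take the infimum of the worst-case root-mean-square error. Let $\mathcal E_T(R)$ be the supremum of this quantity over $n$ and over intervals of ratio $\kappa$. Then
\[
\rho^*(R)=\limsup_{T\to\infty}\mathcal E_T(R)^{1/T}
\]
is the best dimension-free rate with $R$ bits per coordinate, machine and round.

\begin{corollary}\label{cor}
Let $m\ge2$ and $\kappa>1$.
\begin{enumerate}
\item[(i)] For all $R\ge C$,
\[
\rho+(1-\rho)e^{-Cm^2R}\le\rho^*(R)\le\rho+(1-\rho)e^{-cR}.
\]
\item[(ii)] Let $0<\epsilon\le1/(4\kappa)$ and $n\ge C_m\kappa^6\ln^4(1/\epsilon)$. In the worst case over intervals of ratio $\kappa$, the least cost of achieving $\|\hat x-x^*\|\le\epsilon$ with probability $2/3$ on every admissible system is
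\[
\Theta_m\big(n\sqrt\kappa\,\ln(1/\epsilon)\big).
\]
The subscript indicates constants that depend only on $m$.
\end{enumerate}
\end{corollary}

\section{Comparison with Related Methods}\label{sec:other}

\subsection{Projection-Based and Preconditioned Methods}
Velasevic et al.\ \cite{vel} bound the condition number of $X$ through the angles between the machines' row spaces, and thereby bound the rate of APC. Chakrabarti, Gupta and Chopra \cite{ipg} obtain superlinear convergence by iterating on an $n\times n$ preconditioner. Vempala, Wang and Woodruff \cite{vww} and Ghadiri et al.\ \cite{ghadiri} give protocols with little or no dependence on the conditioning, at a cost quadratic in $n$. Theorem~\ref{thm}(b) shows that, for a given number of rounds, nearly quadratic communication is unavoidable for any method with a better worst-case rate than APC.

\subsection{Quantized Gradient Methods}
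Accelerated methods with compressed messages, such as ADIANA \cite{adiana,hhy} and 2Direction \cite{twod}, already keep the order $\sqrt\kappa\log(1/\epsilon)$ of the number of rounds for fixed $m$. We therefore do not claim the order of the upper bound in Corollary~\ref{cor}(ii) as new. Theorem~\ref{thm}(a) adds that the sharp rate $\rho$ is approached, with a precision independent of $\kappa$, $m$ and $n$.

Lin, Kostina and Hassibi \cite{lkh} show that with a single worker, the heavy-ball method keeps its unquantized rate exactly once $R$ exceeds a finite threshold. By Corollary~\ref{cor}(i), the dimension-free rate has no such threshold for two or more machines.

\subsection{Lower Bounds}
Table~\ref{tab} lists the closest lower bounds. In addition, \cite{vww} proves a quadratic bit lower bound for solving linear systems exactly. Such a bound cannot hold for approximate solutions at fixed $\kappa$, by Theorem~\ref{thm}(a).

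\begin{table}[ht]
\centering
\caption{Lower bounds for linear systems and strongly convex quadratic problems with a fixed number of machines. Here $\kappa$ is the condition number of $X$ or of the Hessian.}\label{tab}
\begin{tabular}{lll}
\toprule
Source & Algorithms covered & Bound\\
\midrule
\cite{as,hhy} & span condition & $\Omega(\sqrt\kappa\ln(1/\epsilon))$ rounds\\
\cite{dem,shamir} & matrix-vector queries & $\Omega(\sqrt\kappa\ln(1/\epsilon))$ queries\\
\cite{as} & all, with cost $cn^2$ & more than one round\\
\cite{tl,ak} & all & $\Omega(n\ln(1/\epsilon))$ bits\\
Theorem~\ref{thm}(b) & all, with subquadratic cost & $\ln(1/(2\epsilon))/\ln(1/\rho)-1$ rounds (relative error)\\
Corollary~\ref{cor}(ii) & all & $\Omega(n\sqrt\kappa\ln(1/\epsilon))$ bits\\
\bottomrule
\end{tabular}
\end{table}

Our argument builds on several earlier ideas. Systems that reveal one more term of a geometric series per step go back to the constructions in \cite{nesterov,as}, and \eqref{eq:hard} is a continuous form of pointer chasing \cite{nw}. We also let the machines reveal extra bits until their conditional distributions become regular. This is related to pinning \cite{montanari,rt} and to density-restoring partitions \cite{gpw}, which were applied to pointer chasing in \cite{myz}. Here the extra bits are governed by a log-determinant potential. It controls relative errors, so the dimension needs to grow only polynomially in $\ln(1/\epsilon)$.

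\section{An Implication for Distributed Convex Optimization}\label{sec:convex}

Suppose that two machines hold functions $f_1$ and $f_2$ on $\R^n$, and that the master wants the minimizer $x^*$ of $f_1+f_2$, where $\|x^*\|\le1$.

\begin{proposition}\label{prop}
The lower bounds of Theorem~\ref{thm} and Corollary~\ref{cor}, with $m=2$, hold for this problem. They hold even if $f_1$ and $f_2$ are quadratics whose Hessians have all their eigenvalues in a known interval of ratio $\kappa$.
\end{proposition}

For smooth, strongly convex functions, this gives the assumption-free multi-round bound asked for in \cite{as}. It also gives the dependence on the condition number asked for in \cite{ak}, for two machines in high dimension.

\section{Conclusion}
We showed that the rate of APC is the best that any protocol with subquadratic communication can guarantee in terms of $\kappa$. With $R$ bits per coordinate, the best rate exceeds it by $(1-\rho)2^{-\Theta(R)}$, and a quantized projection method achieves this with an optimal total number of bits up to a constant factor. The bounds are not tight in the number of machines, and we have not optimized the dimension that the lower bounds require.

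\newpage
\begin{center}{\huge Supplementary Material}\end{center}
\appendix

\section{Proof of the Main Result}

\subsection{Proof of Part (a)}

By \eqref{eq:par}, $\artanh r=\artanh\rho+\frac12\artanh(2\delta)$. The last term lies between $\artanh\delta$ and $1.1\delta$. Since $\tanh$ is concave on $[0,\infty)$,
\[
\delta\le r\le\rho+1.1\delta(1-\rho^2)\le\rho+3\delta(1-\rho).
\]
Also $2/3\le\alpha\mu_{\max}\le4$, and $\alpha\le4m$ because $\mu_{\max}\ge\|X\|\ge1/m$.

Put $e(t)=\bar x(t)-x^*$ and $u(t)=\frac1m\sum_iu_i(t)$. Then $g_i(t)=-A_i^+A_ie(t)$ for $t\ge0$. The difference $\xi_i(t)=\hat u_i(t)-u_i(t)$ is exactly the rounding error made by machine $i$ in round $t$. Rounding to a grid of width $h$ has variance at most $h^2/4$ in each coordinate. Hence, for $t\ge1$, the vector $\xi(t)=s(t)-u(t)$ has mean zero and covariance at most $(h_t^2/2)I$ given the earlier rounds. Set $\xi(0)=-x^*$, and let all sequences vanish for $t<0$. For all $t\ge0$,
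\[
e(t)=e(t-1)+u(t)+\xi(t),\qquad u(t)=r^2u(t-1)-\alpha X\big(e(t-1)-\delta r\,e(t-2)\big).
\]

Let $v$ be a unit eigenvector of $\alpha X$ with eigenvalue $a$. Define the formal power series $\mathsf e(z)=\sum_t r^{-t}\ip v{e(t)}z^t$, and likewise $\mathsf u(z)$ and $\Xi(z)$ from $u$ and $\xi$. The recursions give
\begin{equation}\label{eq:tf}
\mathsf e=\frac{1-rz}{\chi}\,\Xi,\qquad \mathsf u=-\frac{az(1-\delta z)}{r\chi}\,\Xi,\qquad
\chi(z)=\Big(1-\frac zr\Big)(1-rz)+\frac ar z(1-\delta z).
\end{equation}
Write $\chi=1-k_1z+k_2z^2$. By \eqref{eq:par}, $(1-r)^2\le(1-2\delta)a$ and $(1+r)^2=(1+2\delta)\alpha\mu_{\max}$. Therefore
\[
1-k_2=\frac{a\delta}r,\qquad
\chi(1)=\frac{a(1-\delta)-(1-r)^2}r\ge\frac{a\delta}r,\qquad
\chi(-1)=\frac{(1+r)^2-a(1+\delta)}r\ge\frac{2\delta}{3r}.
\]

For a power series $F$, let $|F|^2$ be the sum of its squared coefficients. Positivity of the three quantities above is the stability condition for a second-order autoregression. Under it, the Yule--Walker equations \cite{bj} give
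\[
\Big|\frac1\chi\Big|^2=\frac{1+k_2}{(1-k_2)\chi(1)\chi(-1)}\le\frac{3r^3}{a^2\delta^3},\qquad
\Big|\frac{1-z}\chi\Big|^2=\frac2{(1-k_2)\chi(-1)}\le\frac3{a\delta^2}.
\]
Now $1-rz=(1-r)+r(1-z)$ and $(1-r)^2\le a$. So the two multipliers in \eqref{eq:tf} have $|\cdot|^2$ at most $8/(a\delta^3)$ and $5/\delta^3$, respectively.

The coefficients of $\Xi$ are orthogonal random variables, each with second moment at most $\ip v{x^*}^2+1/(2n)$. These bounds sum to at most $3/2$ over an orthonormal eigenbasis. Thus
\begin{equation}\label{eq:energy}
\E\,e(t)^T\alpha Xe(t)\le12\delta^{-3}r^{2t},\qquad \E\|u(t)\|^2\le8\delta^{-3}r^{2t}.
\end{equation}
Since $\alpha\mu_{\min}\ge2/(3\kappa)$, the error bound follows.

It remains to count bits. We have $s(t)=u(t)+\xi(t)$ and
\[
q_i(t)=\xi_i(t)-r^2\xi_i(t-1)+\alpha\big(g_i(t-1)-\delta r\,g_i(t-2)\big).
\]
Moreover, $\E\|\xi_i(t)\|^2\le mr^{2t}/4$ and $\frac1m\sum_i\|\alpha g_i(t)\|^2\le4m\,e(t)^T\alpha Xe(t)$. By \eqref{eq:energy} and $r\ge\delta$,
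\[
\frac{\E\|s(t)\|^2}{nh_t^2}\le C\delta^{-3},\qquad
\frac1m\sum_i\frac{\E\|q_i(t)\|^2}{n\,mh_t^2}\le C\delta^{-5}.
\]
These are the mean squares of the transmitted integers. By Jensen's inequality, their mean code length is $O(\ln(1/\delta))$. \qed

\subsection{The Hard Systems and a Potential Function}

Define the orthogonal matrix $W$ by $(Wx)^{(i)}=O_ix^{(i-1)}$. Then \eqref{eq:hard} reads $Ax=b$ with $A=I-\rho W$. Fix any $b$ with $\|b\|=1-\rho$. Since $m\ge2$, we have $A_iA_i^T=(1+\rho^2)I$, and so $X=A^TA/(m(1+\rho^2))$. The singular values of $A$ lie in $[1-\rho,1+\rho]$. Hence $\kappa^{-1/2}\le\|x^*\|\le1$, and every such system is admissible for the interval
\begin{equation}\label{eq:interval}
\Big[\frac{(1-\rho)^2}{m(1+\rho^2)},\ \frac{(1+\rho)^2}{m(1+\rho^2)}\Big],
\end{equation}
whose ratio is $\kappa$. The hypotheses of (b) and (c) let us assume that $p$ exceeds any given absolute constant.

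Condition on all the randomness of the protocol. With probability at least $19/20$, the resulting deterministic protocol sends at most $20S$ bits in expectation over $W$. After a change of constants, it is therefore enough to prove (b) and (c), with failure probability $1/20$, for a deterministic protocol of expected length at most $S$.

In such a protocol, the master's messages are functions of the earlier replies. List the replies in order, those of one round machine by machine. Each bit is a function of the earlier bits and of its sender's matrix. Consequently, given a history of positive probability, the $O_i$ are independent, and $O_i$ is Haar-distributed conditioned on a set $\cC_i$, which we call its \emph{cell}. Let $M_i$ be the conditional mean of $O_i$ and $M$ that of $W$, and put
\[
D=I-M^TM,\qquad \phi(\cC_i)=-\ln\det(I-M_i^TM_i),\qquad \Phi=-\ln\det D=\sum_i\phi(\cC_i).
\]
The conditional mean of $\|(W-M)w\|^2$ is $w^TDw$. For $w\ne0$ the conditional law of $Ww$ has no atoms, so $D$ is positive definite. Also $\|M\|\le1$ and $\|M\|_F^2\le\Phi$. Initially $M=0$ and $\Phi=0$.

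The next two lemmas bound the potential from above and its growth from below.

\begin{lemma}\label{lem:cost}
For $p\ge4$, every cell $\cC$ satisfies $\phi(\cC)\le\frac4p\log_2\frac1{\Pr(\cC)}$.
\end{lemma}

\begin{proof}
Let $\psi(s)=-\ln(1-s^2)$, which is convex and increasing on $[0,1)$. For $k\ge2$ and $a\in\R^k$ with $\|a\|<1$, the function
\[
q(y)=(1-\|a\|^2)^{(k-1)/2}(1-\ip ay)^{-(k-1)}
\]
is a probability density with respect to the uniform law on the unit sphere. To see this, substitute $s\mapsto(s-\|a\|)/(1-\|a\|s)$ in $\int_{-1}^1(1-s^2)^{(k-3)/2}ds$. So if a law on the sphere has mean $a$, its relative entropy with respect to the uniform law is at least $\E\ln q(y)$. By Jensen's inequality, this is at least $\frac{k-1}2\psi(\|a\|)$.

By invariance of Haar measure, we may assume that the mean of $O$ on $\cC$ is diagonal, with entries $s_1\ge\dots\ge s_p\ge0$. Under Haar measure, column $j$ given the earlier columns is uniform on the unit sphere of a space of dimension $p-j+1$. On $\cC$, its mean given the earlier columns has expected norm at least $s_j$. The chain rule for relative entropy and Jensen's inequality give
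\[
\ln\frac1{\Pr(\cC)}\ge\sum_{j=1}^p\frac{p-j}2\psi(s_j)\ge\frac{p-1}4\sum_{j=1}^p\psi(s_j)=\frac{p-1}4\phi(\cC),
\]
where the second step is Chebyshev's sum inequality. Finally, $p\ln2\le p-1$.
\end{proof}

Below, $\F\subseteq\F'$ are the $\sigma$-fields of the history at two stopping times, and primes mark quantities that belong to $\F'$. We write $\Delta=M'-M$.

\begin{lemma}\label{lem:gain}
Let $w\ne0$ be $\F$-measurable and let $\tau=w^TD'w/w^TDw$. Then
\[
\E[\tau\mid\F]=1-\frac{\E[\|\Delta w\|^2\mid\F]}{w^TDw},\qquad
\E[\Phi'-\Phi\mid\F]\ge\E[-\ln\tau\mid\F]\ge0 .
\]
\end{lemma}

\begin{proof}
Since $\E[\Delta\mid\F]=0$, we have $\E[D'\mid\F]=D-\E[\Delta^T\Delta\mid\F]$. This gives the identity, and the last inequality follows by Jensen's inequality. Write $Z=D^{-1/2}D'D^{-1/2}$ in an $\F$-measurable orthonormal basis whose first vector is parallel to $D^{1/2}w$. Then $Z_{11}=\tau$ and $\E[Z_{kk}\mid\F]\le1$. Hadamard's inequality gives
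\[
\Phi-\Phi'=\ln\det Z\le\ln\tau+\sum_{k\ge2}(Z_{kk}-1).
\]
Now take conditional expectations.
\end{proof}

\subsection{Stable Cells}

Put $\eta=8/p$. Call a cell \emph{stable} if no split into two parts raises the expected value of $\phi$ by more than $\eta$. The whole orthogonal group is stable, by Lemma~\ref{lem:cost}. For each unstable cell, fix a split that violates the condition.

We add bits to the protocol as follows. After each message, and for as long as its cell is unstable, the sender announces which part of the fixed split contains its matrix. The original protocol ignores these \emph{extra bits}. A message together with its extra bits is a \emph{move}. A \emph{state} is the $\sigma$-field of the history at a stopping time that falls at the start or at the end of a move. At a state, all cells are stable.

\begin{lemma}\label{lem:stab}
Consider any sequence of moves, whose messages may also depend on earlier extra bits. Suppose that the expected number of bits other than extra bits is at most $S'$. Then there are almost surely finitely many extra bits, and at every state,
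\[
\E\|M\|_F^2\le\E\Phi\le8S'/p .
\]
\end{lemma}

\begin{proof}
Cut the process off after $k$ bits in total. Let $\ell_k$ be the number of extra bits sent, and $\Phi_k$ the potential at the cut. The entropy of the truncated history is at most its expected length, and the probability of a history is the product of the probabilities of its cells. So Lemma~\ref{lem:cost} gives $\E\Phi_k\le\frac4p(S'+\E\ell_k)$.

By Lemma~\ref{lem:gain}, no bit lowers the expected potential, and each extra bit raises it by more than $\eta$. Thus $\E\Phi_k\ge\frac8p\E\ell_k$. It follows that $\E\ell_k\le S'$ and $\E\Phi_k\le8S'/p$. Let $k\to\infty$, using monotone convergence and Fatou's lemma. For an earlier state, apply the same argument to the process stopped there.
\end{proof}

At a state, the unknown part of $Ww$ is spread over many directions, however small it may be.

\begin{lemma}\label{lem:spread}
There is a number $\lambda\le C(\ln p)/p$ with the following property. Let $\F$ be a state, let the vector $w\ne0$ and the matrix $B$ be $\F$-measurable, and put $z=(W-M)w$. Then
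\[
\E\Big[\frac{\|Bz\|^2}{\|z\|^2}\Bigm|\F\Big]\le\lambda\|B\|_F^2,\qquad
\Pr\Big(\|z\|^2\le\tfrac12w^TDw\Bigm|\F\Big)\le6m\eta .
\]
\end{lemma}

\begin{proof}
Condition on $\F$. Suppose first that $w$ is supported on block $i-1$, so that $z$ is supported on block $i$ and depends only on $O_i$. Put $\sigma^2=w^TDw$. For any split of $\cC_i$, stability and Lemma~\ref{lem:gain} give
\[
\eta\ge\E[-\ln\tau]=(1-\E\tau)+\E[\tau-1-\ln\tau],
\]
and both terms on the right are nonnegative.

First split along the event $\|z\|^2\le\sigma^2/2$. On this event $\tau\le1/2$, so $\tau-1-\ln\tau>1/6$. Hence the event has probability at most $6\eta$.

Next split along the event $\ip uz>s\sigma$, for a unit vector $u$ and $s>0$. On this event $\|\Delta w\|\ge s\sigma$, so $1-\E\tau$ is at least $s^2$ times its probability. Using also $-u$, we get $\Pr(|\ip uz|>s\sigma)\le2\eta/s^2$. Together, the two estimates give
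\[
\E\frac{\ip uz^2}{\|z\|^2}\le6\eta+\E\min\Big(1,\frac{2\ip uz^2}{\sigma^2}\Big)
\le6\eta+\int_0^1\min\Big(1,\frac{4\eta}s\Big)ds=:\lambda .
\]

For general $w$, let $\Pi_i$ be the projection onto block $i$, and let $\zeta_i=\Pi_iz/\|\Pi_iz\|$, or $\zeta_i=0$ if $\Pi_iz=0$. The case just treated and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:blocks}
\E[\zeta_i\zeta_i^T\mid\F]\preceq\lambda\Pi_i,\qquad \frac{\|Bz\|^2}{\|z\|^2}\le\sum_i\|B\zeta_i\|^2 .
\end{equation}
This proves the first claim. The second follows by a union bound over the nonzero blocks.
\end{proof}

\subsection{The Error at a State}

For a state $\F$ of the protocol, define an estimate $y$, its error $e$ and its residual $g$ by
\[
y=(I-\rho M)^{-1}b,\qquad e=x^*-y,\qquad g=Ae=\rho(W-M)y .
\]
Since $y\ne0$, we have $0<\|g\|\le2\|e\|$ almost surely. Also $e=\sum_{j\ge0}\rho^jW^jg$. We now show that $e$ is nearly orthogonal to any direction known at $\F$, and that $e-g$ is nearly orthogonal to $g$.

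\begin{lemma}\label{lem:orth}
There is a number $\beta=Cm\kappa^{3/2}\sqrt{L/p}\,\ln p$ such that, for every state $\F$ and every $\F$-measurable matrix $B$ with $\|B\|\le1$ and $\E\|B\|_F^2\le8L$,
\[
\E\frac{\|Be\|}{\|e\|}\le\beta,\qquad \E\frac{|\ip{e-g}g|}{\|g\|^2}\le\beta .
\]
\end{lemma}

\begin{proof}
Let $\zeta_1,\dots,\zeta_m$ be the normalized blocks of $g$, as in \eqref{eq:blocks}. Machine $i$ can compute $\zeta_i$. Fix $i$ and $j\ge0$. To study $W^j\zeta_i$, we stop the protocol at $\F$ and append some moves.

For a vector $v$ in the unit ball of one block, let $\tilde v$ be a nearest point of a fixed $1/p$-net of that ball. The net can be chosen inside the ball with at most $(3p)^p$ points, so announcing $\tilde v$ takes $O(p\ln p)$ bits. The appended moves, each with its extra bits, are these.
\begin{itemize}
\item If $i+j\not\equiv i\pmod m$, machine $i+j$ announces $\tilde\zeta_{i+j}$. Otherwise nothing is sent. Call the resulting state $\G_0$, and put $v_0=\zeta_i$.
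\item For $k=0,\dots,j-1$, machine $i+k$ announces $\tilde v_k$. Call the resulting state $\G_{k+1}$, and put $v_{k+1}=W\tilde v_k$. This vector lies in block $i+k+1$, and machine $i+k+1$ can compute it.
\end{itemize}
Since $W$ is orthogonal, $\|v_j-W^j\zeta_i\|\le j/p$. Let $M^{[k]}=\E[W\mid\G_k]$. By Lemma~\ref{lem:stab},
\[
\E\|M^{[k]}\|_F^2\le\Lambda:=C(j+1)L\ln p,
\]
and we may assume $\Lambda\ge8L$.

Put $w_0=0$, and $w_k=M^{[k]}\tilde v_{k-1}$ for $k\ge1$. Every $\G_k$-measurable matrix $H$ with $\|H\|\le1$ and $\E\|H\|_F^2\le\Lambda$ satisfies
\begin{equation}\label{eq:hop}
\E\|Hv_k\|\le\E\|w_k\|+2\sqrt{\lambda\Lambda}.
\end{equation}
For $k\ge1$, this is Lemma~\ref{lem:spread} applied to $v_k-w_k=(W-M^{[k]})\tilde v_{k-1}$, whose norm is at most $2$. For $k=0$, it follows from \eqref{eq:blocks}, because machine $i$ has the same cell at $\G_0$ as at $\F$.

Only machine $i+k$ speaks between $\G_k$ and $\G_{k+1}$, whereas the block of $W$ that acts on $\tilde v_k$ belongs to a different machine, namely $i+k+1$. Therefore $w_{k+1}=M^{[k]}\tilde v_k$. Taking $H=M^{[k]}$ in \eqref{eq:hop} gives
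\[
\E\|w_{k+1}\|\le\E\|w_k\|+2\sqrt{\lambda\Lambda}+1/p .
\]
Sum over $k$ and use \eqref{eq:hop} once more. For every $\G_j$-measurable $H$ as above,
\begin{equation}\label{eq:chain}
\E\|HW^j\zeta_i\|\le2(j+1)\big(\sqrt{\lambda\Lambda}+1/p\big)\le C(j+1)^2\sqrt{L/p}\,\ln p .
\end{equation}

We may take $H=B$. If $j\ge1$, then $\tilde\zeta_{i+j}$ has been announced, either in the first move or as $\tilde v_0$, so we may also take $H=\tilde\zeta_{i+j}^T$. Hence, with a larger $C$, the right side of \eqref{eq:chain} also bounds $\E|\ip{\zeta_{i+j}}{W^j\zeta_i}|$. Finally,
\[
\frac{\|Be\|}{\|e\|}\le2\sum_i\sum_{j\ge0}\rho^j\|BW^j\zeta_i\|,\qquad
\frac{|\ip{e-g}g|}{\|g\|^2}\le\sum_i\sum_{j\ge1}\rho^j|\ip{\zeta_{i+j}}{W^j\zeta_i}| .
\]
Take expectations and use $\sum_j\rho^j(j+1)^2\le2(1-\rho)^{-3}\le2\kappa^{3/2}$.
\end{proof}

\subsection{Progress Between Two States}

For states $\F\subseteq\F'$ of the protocol, put
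\[
d=y'-y=e-e',\qquad h=\rho\Delta y,\qquad f=\rho(W-M')y,\qquad \omega=\min\big(1,\|f\|^2/\|g\|^2\big).
\]
Then $g=h+f$, where $h$ is the part of the old residual that has been learned and $f$ is the part that remains unknown. From $(I-\rho M')y'=(I-\rho M)y$ we get
\begin{equation}\label{eq:d}
(I-\rho M')\,d=h .
\end{equation}

\begin{lemma}\label{lem:step}
Let $0<\theta\le1/10$. Outside an event of probability at most $C\beta/\theta$, the following hold.
\begin{enumerate}
\item[(i)] If $\|\Delta^2\|\le1/2$, then $\|e'\|^2\ge\big(1-36(1-\rho^2)-C\theta\big)\|e\|^2$.
\item[(ii)] If $\F$ and $\F'$ are the states before and after a fixed round, then
$\|e'\|^2\ge\big(\rho^2+(1-\rho^2)\omega-C\theta\big)\|e\|^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
The vectors $d$ and $h$ are $\F'$-measurable, and $\E\|M\|_F^2\le8L$. By Lemmas~\ref{lem:spread} and~\ref{lem:orth} and Markov's inequality, outside an event of probability $C\beta/\theta$,
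\begin{gather*}
|\ip{e-g}g|\le\theta\|g\|^2,\qquad |\ip hf|\le\theta\|h\|\|f\|,\qquad |\ip d{e'}|\le\theta\|d\|\|e'\|,\\
\|Me\|\le\theta\|e\|,\qquad\|Me'\|\le\theta\|e'\| .
\end{gather*}
Since $e-g=\rho We$ has norm $\rho\|e\|$, the first inequality gives $(1-2\theta)\|g\|^2\le(1-\rho^2)\|e\|^2$. The second gives $(1-\theta)(\|h\|^2+\|f\|^2)\le\|g\|^2$. Therefore
\begin{equation}\label{eq:h}
\|h\|^2\le\big((1-\rho^2)(1-\omega)+C\theta\big)\|e\|^2 .
\end{equation}
Since $e=d+e'$, the third inequality gives $\|e'\|\le2\|e\|$ and
\begin{equation}\label{eq:pyth}
\|e'\|^2\ge(1-\theta)\|e\|^2-\|d\|^2 .
\end{equation}
It remains to compare $d$ with $h$.

(i) By \eqref{eq:d}, $(I-\rho\Delta)d=h+\rho Md$, and $\|Md\|\le\|Me\|+\|Me'\|\le3\theta\|e\|$. Since $\|\Delta\|\le2$ and $\|\Delta^2\|\le1/2$, the matrix
\[
(I-\rho\Delta)^{-1}=(I+\rho\Delta)(I-\rho^2\Delta^2)^{-1}
\]
has norm at most $6$. Thus $\|d\|\le6\|h\|+18\theta\|e\|$. Now use \eqref{eq:h} and \eqref{eq:pyth}.

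(ii) Given $\F$, a machine's reply and extra bits in this round depend only on its own matrix. So $M'\Pi_i$, whose only nonzero block is $M'_{i+1}$, is conditionally independent of the normalized block $\zeta_i$ of $g$. By \eqref{eq:blocks},
\[
\E\frac{\|M'g\|^2}{\|g\|^2}\le\sum_i\E\|M'\Pi_i\zeta_i\|^2\le\lambda\,\E\|M'\|_F^2\le8\lambda L .
\]
Lemma~\ref{lem:spread} at $\F'$ gives the same bound with $f$ in place of $g$. After discarding a further event of probability $C\beta/\theta$, we have $\|M'g\|\le\theta(1-\rho)\|g\|$ and $\|M'f\|\le\theta(1-\rho)\|f\|$. By \eqref{eq:d},
\[
\|d-h\|=\rho\,\|(I-\rho M')^{-1}M'(g-f)\|\le\theta(\|g\|+\|f\|)\le6\theta\|e\| .
\]
Again \eqref{eq:h} and \eqref{eq:pyth} finish the proof.
\end{proof}

We also need the two ends of the protocol. At the initial state, $y=b$ and $e=\rho Wx^*$. At the final state, $y-\hat x$ is known, and we apply Lemma~\ref{lem:orth} with $B$ the orthogonal projection onto its span. Since $(I-B)(x^*-\hat x)=(I-B)e$, we obtain, outside an event of probability $\beta/\theta$,
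\begin{equation}\label{eq:ends}
\|e_{\rm initial}\|=\rho\|x^*\|,\qquad \|\hat x-x^*\|^2\ge(1-\theta^2)\|e_{\rm final}\|^2 .
\end{equation}

\subsection{Proof of Part (b)}

Apply Lemma~\ref{lem:step}(ii) to each round, and then \eqref{eq:ends}, with $\theta=c\rho^2/T$. For small $c$, the factor for round $t$ is at least $(1-\frac1{2T})(\rho^2+(1-\rho^2)\omega_t)$. Hence
\begin{equation}\label{eq:prod}
\|\hat x-x^*\|^2\ge\frac{\rho^2}4\|x^*\|^2\prod_{t=1}^T\big(\rho^2+(1-\rho^2)\omega_t\big),
\end{equation}
except with probability $CT^2\beta/\rho^2$. This probability is at most $1/100$ by the hypothesis on $p$.

To bound $\omega_t$, consider round $t$. Let $\sigma^2=\E[\|g\|^2\mid\F]$, and let $\tau$ be as in Lemma~\ref{lem:gain} with $w=y$. Then $\E[\|f\|^2\mid\F']=\tau\sigma^2$. By Lemma~\ref{lem:spread}, $\|f\|^2\ge\tau\sigma^2/2$ in every round, except with probability $6m\eta T\le1/100$. In that case $\omega_t\ge e^{-Y_t}$, where
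\[
Y_t=\ln2+\|g\|^2/\sigma^2+\tau-\ln\tau\ge0 .
\]
Lemma~\ref{lem:gain} gives $\E Y_t\le3+\E[\Phi'-\Phi]$. Summing over the rounds and using Lemma~\ref{lem:stab}, we get $\sum_t\E Y_t\le3T+8S/p$. So, except with probability $1/40$, the average $\bar Y$ of the $Y_t$ is at most $120+320S/(pT)$.

The function $s\mapsto\ln(\rho^2+(1-\rho^2)e^{-s})$ is convex. The product in \eqref{eq:prod} is therefore at least
\[
\big(\rho^2+(1-\rho^2)e^{-\bar Y}\big)^T\ge\big(\rho+(1-\rho)e^{-\bar Y}\big)^{2T},
\]
where the last step uses convexity of the square. The total failure probability is below $1/20$. \qed

\subsection{Proof of Part (c)}

Group the moves into \emph{phases}. A phase ends at the first state at which $M$ differs from its value at the start of the phase by more than $1/4$ in spectral norm, or at the end of the protocol. Phases after the end are empty.

Let $\Delta$ be the change of $M$ over one phase, with blocks $\Delta_i$. Just before the last move of the phase, the change in every block has norm at most $1/4$. The last move affects only one block, whose total change has norm at most $2$. The matrix $\Delta^2$ has at most one nonzero block in each block row and column, of the form $\Delta_{i+1}\Delta_i$. Hence $\|\Delta^2\|\le1/2$, and Lemma~\ref{lem:step}(i) applies to every phase.

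The changes over successive phases are martingale differences. By Lemma~\ref{lem:stab}, the sum of their squared Frobenius norms has expectation at most $8S/p$. So the expected number of phases with $\|\Delta\|>1/4$ is at most $128S/p$. Except with probability $1/40$, the protocol therefore ends within
\[
K=\lfloor5120\,S/p\rfloor+1
\]
phases.

Apply Lemma~\ref{lem:step}(i) to the first $K$ phases, and then \eqref{eq:ends}, with $\theta=c/\sqrt\kappa$. The failure probability is at most $CL\beta\sqrt\kappa$, which is at most $1/40$ by the hypothesis on $p$. Since $1-\rho^2\le4/\sqrt\kappa$, each factor is at least $1-145/\sqrt\kappa\ge e^{-290/\sqrt\kappa}$ for small $c$ and large $\kappa$. Thus, for large $\kappa$,
\[
\|\hat x-x^*\|^2\ge(1-\theta^2)\rho^2e^{-290K/\sqrt\kappa}\|x^*\|^2\ge\tfrac14e^{-CS/(p\sqrt\kappa)}\|x^*\|^2 .
\]
This completes the proof of Theorem~\ref{thm}. \qed

\section{Proof of Corollary~\ref{cor}}

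\begin{proof}
(i) For the upper bound, use Theorem~\ref{thm}(a) with $3\delta=e^{-cR}$. For the lower bound, fix $T$ and put $S=RmnT$. Then $S/(pT)=m^2R$, and $L$ does not depend on $p$. So Theorem~\ref{thm}(b) applies for all large $p$. Use $\|x^*\|\ge\kappa^{-1/2}$, take $T$-th roots, and let $T\to\infty$.

(ii) With $\delta=1/4$, we have $1-r\ge1/(4\sqrt\kappa)$. By Theorem~\ref{thm}(a) and Markov's inequality, $C\sqrt\kappa\ln(\kappa/\epsilon)$ rounds suffice. Since $\kappa\le1/\epsilon$, the cost is at most $Cmn\sqrt\kappa\ln(1/\epsilon)$.

For the lower bound, use the interval \eqref{eq:interval}. We may assume $S\le p\sqrt\kappa\ln(1/\epsilon)$. Then $\kappa^4L^3\le8\kappa^{11/2}\ln^3(1/\epsilon)$. Since $p/\ln^2p\ge cp^{11/12}$, the condition on $p$ in Theorem~\ref{thm}(c) holds for a suitable $C_m$. If $\kappa\ge C$, that theorem gives
\[
e^{-CS/(p\sqrt\kappa)}\le2\sqrt\kappa\,\epsilon\le\sqrt\epsilon ,
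\]
and so $S\ge cp\sqrt\kappa\ln(1/\epsilon)$.

If $\kappa<C$, the volume argument of \cite{tl} suffices. Take $A=I$ and $b$ uniform in the unit ball. These systems are admissible, since $1/m$ lies in \eqref{eq:interval}. For some fixed value of its randomness, the protocol succeeds using at most $3S$ bits on at least a third of the ball. It has at most $2^{3S}$ such outputs, so $2^{3S}\epsilon^n\ge1/3$. Hence $S\ge cn\ln(1/\epsilon)$.
\end{proof}

\section{Proof of Proposition~\ref{prop}}

\begin{proof}
Take the systems \eqref{eq:hard} with $m=2$. Machine $i$ can form
\[
f_i(x)=\|A_ix-b_i\|^2+\frac{1-\rho^2}2\big(\|x^{(i-1)}\|^2-\|x^{(i)}\|^2\big).
\]
Then $f_1+f_2=\|Ax-b\|^2$, which is minimized at $x^*$. The quadratic part of $f_i$ is
\[
\frac{1+\rho^2}2\|x\|^2-2\rho\ip{x^{(i)}}{O_ix^{(i-1)}},
\]
so its Hessian has eigenvalues $(1\pm\rho)^2$, whose ratio is $\kappa$. Any protocol for minimizing $f_1+f_2$ thus solves the hard systems with the same rounds, cost and error. For the volume argument at bounded $\kappa$, take $f_1=f_2=\frac12\|x-b\|^2$.
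\end{proof}

\end{document}
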